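# Recovering Confidence from Pairwise Queries for Multiclass Selective Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective classifier hands its least reliable predictions to an expert. When its reported confidences cannot be trusted, one can instead ask it which of two inputs is more likely to receive a given label. With two classes, such pairwise queries reveal only the order of the label probabilities. We show that with $K\ge3$ classes they also reveal the values. For $n$ random inputs, the $K$ rankings determine the probabilities, up to scale and shift and away from the ends of their range, with average error $\Theta(1/n)$ and maximum error
$$\frac1n\exp\Big((1+o(1))\sqrt{2\log(K-1)\log n}\Big).$$
Both rates are sharp, including the constant in the exponent. When the probability vectors fill the simplex, a linear program reproduces the optimal rejection set except for $n^{o(1)}$ points. Its regret is $n^{-2+o(1)}$, even if a small constant fraction of the answers are flipped at random. With two classes, every rule using the same information can be forced to have regret $\Omega(n^{-2/3})$.

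## 1 Introduction

Selective classification (Chow, 1970; El-Yaniv and Wiener, 2010) lets a model pass some of its inputs to an expert. The best inputs to pass are those whose predicted labels are least likely to be right. Vardhan, Choudhary, Modani and Mazumdar (2026) observe that a language model's next-token confidence can differ substantially from the probability with which it actually outputs a label. For binary tasks, they sort the data by the latter probability using pairwise queries, and most of their rules reject a window of the sorted list.

A binary ranking does not say where the window belongs, because any increasing distortion of the probabilities gives the same ranking. Their rules therefore assume balanced classes, consult the sampled labels, or return to the reported confidences.

More classes seem to make matters worse. Suppose a model labels SQL queries as *correct*, *wrong table* or *wrong condition*. We must now decide whether one query's probability of *correct* is below another query's probability of *wrong table*. No comparison within a class addresses this.

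However, the three probabilities of each query sum to one. If we distort one class, the other two must compensate while keeping their own orders. This leads to our question: *how precisely do pairwise queries alone determine a model's label probabilities?* We answer it for every fixed number of classes.

### 1.1 Contributions

**1. Values from Rankings:** For $K\ge3$, every table of probabilities that agrees with the rankings is close to a rescaling of the truth. Its errors have scale $1/n$ and a log-normal tail (Theorem 1). No labels, parametric model or smoothness are needed.

**2. Matching Lower Bounds:** The resulting average and maximum errors are attained (Theorem 2). In particular, the maximum exceeds $1/n$ by more than any power of $\log n$.

**3. Selective Classification:** An algorithm with $O(n\log n)$ pairwise queries has regret $n^{-2+o(1)}$ for $K\ge3$ (Theorem 3). The binary problem has a lower bound of order $n^{-2/3}$ (Proposition 4).

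### 1.2 Related Works

**Pairwise queries and labels.** Our oracle is that of Vardhan et al. (2026), applied to each class. Kane et al. (2017) use comparisons to save labels in active learning. The usual way to turn a ranking into values is isotonic regression on labels (Zadrozny and Elkan, 2002; Xu et al., 2020), whose error with $n$ labels has order $n^{-1/3}$.

**From orders to values.** That an additive constraint can fix a scale up to an affine map is the classical principle of conjoint measurement (Debreu, 1960; Luce and Tukey, 1964). Its finite form is a system of linear inequalities (Scott, 1964), and Kruskal and Shepard (1974) fit linear models to ranked columns numerically.

The closest work concerns nonlinear mixtures. Yang et al. (2020) and Lyu and Fu (2021) use the sum-to-one constraint to undo coordinatewise distortions, in a model that also has a mixing matrix. Thus the principle of identifiability from infinite data is known. For finite samples and restricted function classes, Lyu and Fu bound a measure of the remaining nonlinearity by $O(n^{-1/4})$. We determine the sharp finite-sample error of the probabilities themselves, over all monotone fits. Rates for ordinal embedding (Arias-Castro, 2017; Ellenberg and Jain, 2019) answer a similar question for different data, namely comparisons of distances.

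**Techniques.** Lemma 5 combines the ideas of Hyers (1941) and Blum et al. (1993). Lemma 7 is the expander inequality of Berinde et al. (2008), and the closure step that follows it is a standard device for expanders. Randomly shifted grids are a known tool for transport distances (Indyk and Thaper, 2003).

**Organization.** Section 2 gives the setup and Section 3 the algorithm. Section 4 states and interprets the results, which are proved in Appendix A.

## 2 Problem Setup

**Dataset and Labeling Function.** The features $x_1,\dots,x_n$ are iid. The classifier has an unobserved labeling function $p$ with values in the probability simplex $\Delta\subset\mathbb R^K$. We write $P_i=p(x_i)$, and $P$ for the $n\times K$ matrix with these rows. The classifier outputs one label $\hat y_i\sim P_i$ per datapoint.

Throughout, $K$ is fixed and logarithms are natural. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

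**Selective Risk.** Fix $\alpha\in(0,1)$. A rule sends a set $S$ of $\lceil\alpha n\rceil$ datapoints to the expert. Let $s_i=P_{i\hat y_i}$. The oracle set $S^\star$ contains the $\lceil\alpha n\rceil$ smallest scores $s_i$, the largest of which is $\tau$. Define
$$\operatorname{Reg}(S)=\frac1n\Big(\sum_{i\in S}s_i-\sum_{i\in S^\star}s_i\Big)=\frac1n\sum_{i\in S\triangle S^\star}|s_i-\tau|.\tag{1}$$
If the true label is an independent draw from $P_i$ and the expert is always right, this is the excess selective risk given the features and predictions. Without those assumptions, the selective risks of $S$ and $S^\star$ still differ by at most $|S\triangle S^\star|/n$.

**Pairwise Queries.** A query $(i,j,k)$ reports whether $P_{ik}\ge P_{jk}$. Together, the answers give the increasing rank $\operatorname{rk}_k(i)$ of each entry in its column.

**Definition 1 (Consistency).** A real $n\times K$ matrix $Q$ is *$d$-consistent* if its rows sum to one and $Q_{jk}>Q_{ik}$ whenever $\operatorname{rk}_k(j)>\operatorname{rk}_k(i)+d$. A *rescaling* of $Q$ is a matrix $(aQ_{ik}+b_k)$ with $a>0$ and $a+\sum_kb_k=1$.

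The $0$-consistent matrices are those that agree with every answer. Rescaling preserves consistency, so queries cannot detect it. Every consistent matrix has a rescaling with all rows in $\Delta$.

## 3 Proposed Algorithm

We use a sorting subroutine that misplaces each item by at most $D$ positions. For exact answers, MergeSort has $D=0$. Suppose instead that each answer is flipped independently and permanently with a fixed probability below $1/32$. Then the algorithm of Geissmann et al. (2019) achieves $D=O(\log n)$ w.h.p. in $O(n\log n)$ time.

> **Algorithm 1: PairSel-LP**
>
> 1. Sort the datapoints for each class $k$, obtaining positions $\Pi_k(i)$.
> 2. Find any $Q$ with unit row sums such that $Q_{jk}\ge Q_{ik}+1$ whenever $\Pi_k(j)>\Pi_k(i)+2D$.
> 3. Set $m_k=\min_iQ_{ik}$ and $\hat P_{ik}=(Q_{ik}-m_k)/(1-\sum_lm_l)$.
> 4. **Return** the $\lceil\alpha n\rceil$ datapoints with the smallest $\hat P_{i\hat y_i}$.

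Step 2 is a linear program. A rescaling of $P$ with large $a$ solves it, and every solution is $4D$-consistent. Step 3 picks the unique rescaling whose column minima are all zero.

## 4 Why Is a Third Class Beneficial?

We need the probability vectors to vary in all directions of the simplex.

**Assumption 1 (Spread).** We have $K\ge3$. The vector $P_i$ has a bounded density on $\Delta$, which is locally bounded away from zero on a nonempty connected open subset $U$ of the interior of $\Delta$.

This covers the softmax versions of both feature models of Vardhan et al., provided the class weight vectors are affinely independent. These are Gaussian features, and spherical features in dimension at least $K+1$.

Fix compact intervals $I_k\subset\{z_k:z\in U\}$ whose interiors contain the respective coordinates of some point of $U$. An entry $(i,k)$ is *inner* if $P_{ik}\in I_k$. Let
$$\Lambda_n=\exp\sqrt{2\log(K-1)\log n}.$$

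**Theorem 1 (Upper Bound).** Let Assumption 1 hold and fix $\epsilon\in(0,1/2)$. Let either $d=0$ and $\eta=1/n$, or $d=O(\log n)$ and $\eta=\log^2n/n$. There is a constant $C$ such that w.h.p. every $d$-consistent matrix has a rescaling $Q$ satisfying, for all $L\ge1$,
$$\#\{\text{inner }(i,k):|Q_{ik}-P_{ik}|>C\eta L\}\le Cn\exp\Big(-\frac{(1-\epsilon)\log^2L}{2\log(K-1)}\Big).$$
In particular, its average inner error is $O(\eta)$ and its maximum inner error is at most $\Lambda_n^{1+\epsilon}/n$.

**Theorem 2 (Lower Bound).** Let Assumption 1 hold and fix $\epsilon>0$. There is a constant $c>0$ such that w.h.p.:

1. some $0$-consistent matrix has maximum inner error at least $\Lambda_n^{1-\epsilon}/n$ under every rescaling;
2. some $0$-consistent matrix has average inner error at least $c/n$ under every rescaling.

The following heuristic explains $\Lambda_n$. Moving one entry by $L/n$ pushes about $L$ neighbors in its column. Each neighbor compensates in its other $K-1$ coordinates, and so pushes about $L/(K-1)$ entries in each of them. The cascade dies out after involving roughly
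$$L\cdot\frac L{K-1}\cdot\frac L{(K-1)^2}\cdots\approx\exp\Big(\frac{\log^2L}{2\log(K-1)}\Big)$$
datapoints. It runs out of room when this number reaches $n$, which happens at $L=\Lambda_n$.

Theorem 2 describes what the answers logically determine. It leaves open whether a carefully chosen consistent matrix has a smaller maximum error.

If the data reach the faces of the simplex, the faces fix the rescaling too.

**Theorem 3 (Selective Classification).** Let $K\ge3$, and let the density of $P_i$ lie between two positive constants on all of $\Delta$. Suppose the sorts achieve $D=O(\log n)$ w.h.p. For every $\epsilon>0$, Algorithm 1 satisfies w.h.p.
$$\max_{i,k}|\hat P_{ik}-P_{ik}|\le\frac{\Lambda_n^{1+\epsilon}}n,\qquad|S\triangle S^\star|\le\Lambda_n^{1+\epsilon},\qquad\operatorname{Reg}(S)\le\frac{\Lambda_n^{2+\epsilon}}{n^2}.$$

**Proposition 4 (Two Classes).** Let $K=2$. There is $c=c(\alpha)>0$ such that the following holds for large $n$. For every rule that sees the exact rankings and the labels $\hat y_i$, some density of $P_{i1}$ with values in $[2/3,2]$ gives $\Pr[\operatorname{Reg}(S)\ge cn^{-2/3}]\ge c$.

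Binary tasks can also benefit from Theorem 3. If the negative class can be split in two so that the three probabilities satisfy its hypotheses, then Algorithm 1 recovers the binary labeling function on the sample to within $n^{-1+o(1)}$.

## 5 Conclusion

From three classes on, pairwise queries determine label probabilities up to rescaling almost to the spacing between datapoints, and we have found the sharp size of the remaining ambiguity. The results are asymptotic, and we report no experiments. Whether a language model's comparisons across classes arise from a single probability vector is an empirical question. Feasibility of the linear program is a necessary condition that can be checked.

## Appendix A: Proofs

### A.1 Preliminaries

Put $r=K-1$. Positive constants $c,C$ may change between lines but never depend on $n$ or $Q$, and $n$ is large. Let
$$H_R=\Big\{v\in\mathbb R^K:\sum_kv_k=0,\ \|v\|_\infty\le R\Big\},$$
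with Lebesgue measure in any $r$ of the coordinates.

We use the $\varepsilon$-net theorem (Blumer et al., 1989). For a finite family of measurable sets of VC dimension at most $m$, an iid sample of size at least $\max\{\frac4\varepsilon\log_2\frac2\pi,\frac{8m}\varepsilon\log_2\frac{13}\varepsilon\}$ hits every member of probability greater than $\varepsilon$, except with probability $\pi$. The sets $\{g>0\}$, for $g$ in an $m$-dimensional function space, have VC dimension at most $m$.

**Lemma 5.** Let $K\ge3$, and let $f_1,\dots,f_K$ be bounded and measurable on $[-8,8]$. Suppose $|\sum_kf_k(v_k)-1|\le\theta$ on $H_8$ outside a set of measure at most $\zeta$, where $\zeta$ is small enough in terms of $K$. Then there are $a\in\mathbb R$ and $b_k$ with $\sum_kb_k=1$ such that
$$|f_k(t)-at-b_k|\le C\theta$$
for each $k$ and all $t\in[-1,1]$ outside a set of measure $C\zeta$. Here $C$ depends only on $K$.

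*Proof.* Write $\partial_hf(x)=f(x+h)-f(x)$. Fix $h\in[0,3]$ and $k\ne l$. For $x,y\in[-2,2]$, consider two points whose coordinates $(k,l)$ are $(x+h,y)$ and $(x,y+h)$, and whose other coordinates agree. Let $K-3$ of those range over $[0,1/K]$, the last being determined by the zero sum. Both points lie in $H_8$ and are measure-preserving functions of the parameters. Subtracting their inequalities gives
$$|\partial_hf_k(x)-\partial_hf_l(y)|\le2\theta$$
for $(x,y)$ outside a set of measure $C\zeta$.

By Markov's inequality we can choose $y_1,y_2$ so that the following differences are at most $2\theta$ in absolute value, for $x$ outside a set of measure $C\zeta$:
$$\partial_hf_k(x)-\partial_hf_1(y_1)\ \ (k\neq1),\qquad\partial_hf_1(x)-\partial_hf_2(y_2),\qquad\partial_hf_1(y_1)-\partial_hf_2(y_2).$$
Set $\psi(h)=\partial_hf_1(y_1)$. For every $k$ and every $h\in[0,3]$,
$$|\partial_hf_k(x)-\psi(h)|\le4\theta\quad\text{for }x\in[-2,2]\text{ outside a set of measure }C\zeta.\tag{2}$$

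Given $h,h'\ge0$ with $h+h'\le3$, choose $x\in[-2,-1]$ so that (2) holds for $f_1$ at $(x,h)$, $(x+h,h')$ and $(x,h+h')$. Then $|\psi(h+h')-\psi(h)-\psi(h')|\le12\theta$.

Put $a=\psi(3)/3$, $e(h)=\psi(h)-ah$ and $M=\sup|e|<\infty$. For $h\le3/2$, comparison with $2h$ gives $|e(h)|\le M/2+6\theta$. For $h>3/2$, the identity $e(3)=0$ gives $|e(h)|\le|e(3-h)|+12\theta$. Hence $M\le36\theta$, and (2) holds with $ah$ and $40\theta$ in place of $\psi(h)$ and $4\theta$.

By Fubini's theorem, some $x_k\in[-2,-1]$ satisfies this for all $h$ outside a set of measure $C\zeta$. Take $b_k=f_k(x_k)-ax_k$. Evaluating at a point of $H_1$ that avoids all exceptional sets gives $|\sum_kb_k-1|\le C\theta$. Adjust $b_1$ to make the sum one. ∎

### A.2 Proof of Theorem 1

Fix $z\in U$ and choose $\rho>0$ so that the density of $V_i=(P_i-z)/\rho$ is bounded below on $H_{17}$. We first work near $z$. Every high-probability event below depends only on the sample, so the conclusions hold for all $d$-consistent $Q$ at once.

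Define the nondecreasing functions $f_k(t)=\max\{Q_{ik}:V_{ik}\le t\}$. W.h.p. these sets are nonempty for $t\ge-16.5$. If $d>0$, then w.h.p. every open subinterval of $[-17,17]$ of length $\eta$ contains more than $d$ entries of each column. So in both cases, every sample point $v=V_i\in H_{16}$ satisfies
$$f_k(v_k-\eta)\le Q_{ik}\le f_k(v_k),\qquad\sum_kf_k(v_k-\eta)\le1\le\sum_kf_k(v_k).\tag{3}$$

**Controlling the oscillation.** Let $\Omega(R)=\max_k(f_k(R)-f_k(-R))$. The strict inequalities in Definition 1 give $\Omega(9)>0$.

Take $R=\frac12(\frac32)^j$ with $0\le j\le7$. W.h.p., for each $k$, some sample point has $v_k\in[1.6R,1.8R]$ and $|v_l|\le0.95R$ for $l\ne k$, since this region has positive measure when $r\ge2$. The same holds for the mirror region. By (3),
$$f_k(1.5R)\le1-\sum_{l\ne k}f_l(-R),\qquad f_k(-1.5R)\ge1-\sum_{l\ne k}f_l(R).$$
Thus $\Omega(1.5R)\le r\Omega(R)$, and $\Omega(9)\le r^8\Omega(1/2)$.

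**Most values are nearly affine.** Let $w=A\eta$ with $A\ge1$, and let $[t]$ be $t$ rounded down to a multiple of $w$. By (3), no sample point lies in
$$\Big\{v\in H_8:\sum_kf_k([v_k]-w)>1\Big\}\quad\text{or}\quad\Big\{v\in H_8:\sum_kf_k([v_k]+w)<1\Big\}.$$
These are positivity sets of sums of step functions, which form a space of dimension $O(1/w)=O(n/A)$. For any fixed $\zeta>0$ and a large enough constant $A$, the $\varepsilon$-net theorem shows that w.h.p. both sets have measure at most $\zeta/3$.

Elsewhere in $H_8$,
$$\Big|\sum_kf_k(v_k)-1\Big|\le\sum_k\big(f_k(v_k+2w)-f_k(v_k-2w)\big).$$
The right side has integral at most $Cw\Omega(9)$. By Markov's inequality, Lemma 5 applies with $\theta=C\eta\Omega(9)$.

Using nonexceptional points in $[-1,-1/2]$ and $[1/2,1]$, we get
$$r^{-8}\Omega(9)\le\Omega(1/2)\le2\max(a,0)+C\eta\Omega(9).$$
Hence $a>0$ and $\theta\le Ca\eta$.

Put $u_k(t)=(f_k(t)-b_k)/a-t$. Let $\gamma\in(0,1)$ be a small constant depending only on $K$, specified below. For $\zeta$ small enough, we have:

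- **(a)** $|u_k|\le C_1\eta$ on $[-1,1]$ outside a set of measure $\gamma/(4K)$;
- **(b)** $u_k(t)+t$ is nondecreasing;
- **(c)** every sample point $v\in H_{16}$ has $\sum_ku_k(v_k)\ge0$ and $\sum_ku_k(v_k-\eta)\le K\eta$.

**Large errors are rare.** Fix $\delta\in(0,1)$ and a large constant $B\ge\max(1,C_1)$. Set
$$\beta=r+\delta,\qquad w_j=B\eta\beta^j,\qquad\lambda_j=\frac{3\beta+K}\delta w_j,\qquad\gamma_j=\gamma\beta^{-(1-\delta)j(j-1)/2}.$$
We use $0\le j\le J=\lceil\log^{2/3}n\rceil$, so that $w_J=o(1)$ and $\gamma_J<w_J$. Also
$$n\max(\gamma_j,w_j)\ge\log^2n,\tag{4}$$
because $\beta^j<\log^2n$ implies $\gamma_j=n^{-o(1)}$.

Divide each of the $K$ coordinate axes into *level-$j$ cells* of length $w_j$. A cell on axis $k$ is *bad* if it contains some $t\in[-1,1]$ with $|u_k(t)|>\lambda_j$. We claim that the bad level-$j$ cells have total length at most $\gamma_j$.

Choose such a $t$ in each bad cell. The cell's *shadow* is the second cell to its right if $u_k(t)>0$, and the second to its left otherwise. By (b), every $t'$ in the shadow satisfies, respectively,
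$$\min\{u_k(t'),u_k(t'-\eta)\}>\lambda_j-3w_j\qquad\text{or}\qquad u_k(t')<-(\lambda_j-3w_j).\tag{5}$$
A cell is the shadow of at most two bad cells. At level $0$ we have $\lambda_0-3w_0\ge C_1\eta$. So (a) bounds the bad length by $2K(\gamma/(4K)+6w_0)\le\gamma$.

Assume the claim at level $j<J$, and let $T=(T_k)_k$ be the union of the bad cells. Consider a sample point with $v_k$ in a level-$(j+1)$ shadow and $|v_l|\le3/4$ for all $l\ne k$. Our constants give $\lambda_{j+1}-3w_{j+1}-K\eta\ge r\lambda_j$. By (c) and (5), some $l\ne k$ has $u_l(v_l-\eta)<-\lambda_j$ or $u_l(v_l)>\lambda_j$. Therefore, for any union $Z$ of these shadows, the region
$$\mathcal R(Z,T)=\bigcup_k\Big\{v:v_k\in Z_k,\ \ v_l\in[-\tfrac34,\tfrac34]\setminus\big(T_l\cup(T_l+\eta)\big)\text{ for all }l\ne k\Big\}$$
contains no sample point.

All shadows lie in $[-5/4,5/4]$. For $t$ in this range, the slice $\{v_k=t,\ |v_l|\le3/4\text{ for }l\ne k\}$ has $(K-2)$-dimensional measure at least $c$, since $|t|/r\le5/8$. Because $K\ge3$, the restrictions involving $T$ remove measure at most $C\gamma$. Choose $\gamma$ so that this is at most $c/2$. Then for fixed $Z,T$, the region is empty of sample points with probability at most $e^{-cn|Z|}$, where $|Z|$ is total length.

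Let $\sigma$ be the least multiple of $w_{j+1}$ exceeding $\gamma_{j+1}/2$. If the claim fails at level $j+1$, we can take $|Z|=\sigma$. Among $C/w$ cells of length $w$, there are at most $(eC/x)^{x/w}$ unions of length at most $x\le1$. Since $\gamma_j\le2\sigma\beta^{(1-\delta)j}$, the logarithm of the number of possible pairs $(Z,T)$ is at most
$$\frac{\gamma_j}{w_j}\log\frac C{\gamma_j}+\frac\sigma{w_{j+1}}\log\frac C\sigma\le\frac{C(1+j)^2\beta^{-\delta j}}B\,n\sigma.$$
Neither $C$ nor $c$ depends on $B$, so this is at most $cn\sigma/2$ for large $B$. By (4), a union bound over the pairs and over $j<J$ proves the claim w.h.p.

**Counting entries.** If $\gamma_j<w_j$, there are no bad cells. Otherwise, for fixed $T$ of length at most $\gamma_j$, the number of sample points with a coordinate in $T\cup(T+\eta)$ is binomial with mean $O(n\gamma_j)$. It exceeds $Cn\gamma_j$ with probability at most $e^{-2n\gamma_j}$. For large $B$ there are at most $e^{n\gamma_j}$ choices of $T$. By (4), the bound therefore holds w.h.p. for all $T$ and $j$.

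By (3), every remaining entry with $|V_{ik}|<1/2$ has $|(Q_{ik}-b_k)/a-V_{ik}|\le\lambda_j+\eta$. Put $a_z=a/\rho$ and $b_{z,k}=b_k-a_zz_k$, so that $a_z+\sum_kb_{z,k}=1$. We have shown that
$$\#\{(i,k):|P_{ik}-z_k|<\rho/2,\ |Q_{ik}-a_zP_{ik}-b_{z,k}|>Ca_z\eta\beta^j\}\le Cn\gamma_j.\tag{6}$$
The count is zero at $j=J$, so (6) holds for all $j\ge0$.

**Gluing.** By compactness and the connectedness of $U$, we can choose finitely many open boxes $\{\|p-z\|_\infty<\rho_z/2\}$ whose projections cover each $I_k$ and whose intersection graph is connected.

If two boxes meet, their $k$th projections share an interval. W.h.p. each outer third of this interval contains at least $cn$ entries. Applying (6) with a large constant $j$, we find an entry in each outer third at which both approximations hold. Hence
$$|a_z-a_{z'}|+|b_{z,k}-b_{z',k}|\le C\eta(a_z+a_{z'}).$$
All the local affine maps therefore agree with one of them, $(a,b)$, to within $Ca\eta$. Replace $Q$ by its rescaling $(Q-b)/a$. At most $Cn\gamma_j$ inner entries now have error above $C\eta\beta^j$.

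Take $j=\lceil\log_\beta L\rceil+1$. Then $\beta^j\le\beta^2L$ and $\gamma_j\le\exp(-(1-\delta)\log^2L/(2\log\beta))$. For small $\delta$, this is the stated tail bound. Integrating over $L$ bounds the average error, since w.h.p. there are at least $cn$ inner entries. Choosing $L$ to make the bound less than one gives the maximum error, because $(1-\epsilon)^{-1/2}<1+\epsilon$. ∎

### A.3 Proof of Theorem 2

Add an independent auxiliary point $P_0$, uniform on a small closed ball in $U$ whose coordinates lie in the interiors of the $I_k$. We will find an order-preserving deformation of the axes that keeps the row sums of $P_1,\dots,P_n$ but changes that of $P_0$.

Fix $\delta\in(0,1/6]$, and now put $\beta=r-2\delta$. For a width $w$ and a shift $\xi$, divide each axis into cells $[\xi+mw,\xi+(m+1)w)$, $m\in\mathbb Z$. An *edge* is a $K$-tuple of cells occupied by at least one of $P_0,\dots,P_n$. Points occupying the same tuple give a single edge. For a set $X$ of edges, let $\mathcal N(X)$ be its set of cells. Call $X$ *expanding* if $|\mathcal N(X)|\ge(r-\delta)|X|$.

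**Lemma 6.** There is a constant $C_0\ge1$ such that, for fixed $w\le1$ and $\xi$, the following holds with probability $1-O(nw^{1+\delta})$. Every set of $m$ edges with $C_0nw(mw)^\delta\le1/2$ is expanding.

*Proof.* As $m\le2n$, the condition implies $mw\le1$. Consider an inclusion-minimal nonexpanding set $X$ of $m$ edges, and choose a point in each edge. Its *pattern* records which points share a cell on each axis. The number of repeated cells is $q=Km-|\mathcal N(X)|>(1+\delta)m$. For given points and $q$, there are at most $2^{Km}m^q$ patterns.

Since $r-\delta>K/2$, every nonempty expanding set has a cell lying in only one of its edges. Removing such edges one by one and reversing the order, we can list any proper subset of $X$ so that each edge has a new cell. Any $h\le r$ coordinates of a point fall in prescribed cells with probability at most $Cw^h$. We reveal the points in this order, with two cases.

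- If $X$ also has a cell lying in only one edge, all of $X$ can be listed in this way. The pattern has probability at most $C^mw^q$.
- Otherwise $m\ge3$, because edges are distinct, and $q\ge Km/2$. Using only $r$ coordinates of the last point bounds the probability by $C^mw^{q-1}$. Here $q-1\ge3m/2-1\ge(1+\delta)m$.

Summing over points, $q$ and patterns gives at most
$$\binom{n+1}m\,Km^2\,2^{Km}C^m(mw)^{(1+\delta)m}\le\big(C_0nw(mw)^\delta\big)^m.$$
For admissible $m$, this is at most $2^{1-m}C_0nw^{1+\delta}m^\delta$. Sum over $m$. ∎

Give the points arbitrary real weights $\omega_0,\dots,\omega_n$, and let $\omega(e)$ be the total weight of the points in edge $e$. Define
$$M(X)=\sum_{e\in X}|\omega(e)|,\qquad\Phi_w=\sum_{\text{cells }c}\Big|\sum_{e\ni c}\omega(e)\Big|.$$

**Lemma 7.** If every subset of $X$ is expanding, then
$$\sum_c\Big|\sum_{e\in X,\,e\ni c}\omega(e)\Big|\ge(\beta-1)M(X).$$

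*Proof.* The term of a cell is at least $2\max|\omega(e)|-\sum|\omega(e)|$, taken over the edges of $X$ containing it. The maxima sum to
$$\int_0^\infty|\mathcal N(\{e\in X:|\omega(e)|>t\})|\,dt\ge(r-\delta)M(X).$$
Finally, $2(r-\delta)-K=\beta-1$. ∎

**Choice of grids.** Let $J=\lfloor(1-\delta)\sqrt{2\log n/\log\beta}\rfloor$. For $0\le j\le J$, let $w_j$ be the largest power of two not exceeding $\kappa\beta^{J-j}/n$. Choose the constant $\kappa$ so small that Lemma 6 covers every $m\le n+1$ at width $w_J$. With a common shift these grids are nested, and all widths are $n^{-1+o(1)}$.

Call $\xi$ *good* if:

- at each width all sets of at most $3n^{1-\delta}$ edges are expanding, and at width $w_J$ all sets are;
- each cell of width $w_j$ holds at most $\beta^{J-j}\log^2n$ points;
- $P_0$ is alone in its edge at width $w_0$.

Each $\xi$ is good with probability $1-o(1)$, uniformly in $\xi$. This follows from Lemma 6, a Chernoff bound, and $nw_0^2\to0$. By Markov's inequality, w.h.p. at least half of the shifts in $[0,1]$ are good.

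**Growth of weight.** Fix a good shift, and let $X_0$ consist of the edge of $P_0$. Suppose $j<J$ and $X_j$ is a set of $m\le n^{1-\delta}$ edges of width $w_j$.

Repeatedly add any edge that has at least two cells in common with the current set. After $2m$ additions we would have $3m$ edges and at most $(3K-4)m=3m(r-1/3)$ cells, contradicting expansion. So the process stops at a set $Y$ with $|Y|<3m$.

Let $Y'$ contain all edges meeting $\mathcal N(Y)$. Each edge of $Y'\setminus Y$ meets it in exactly one cell. Summing over the cells of $\mathcal N(Y)$ and using Lemma 7,
$$\Phi_{w_j}\ge(\beta-1)M(Y)-M(Y'\setminus Y).$$
Let $X_{j+1}$ be the set of width-$w_{j+1}$ edges of the points in $Y'$. Splitting edges cannot decrease $M$, so
$$M(X_{j+1})\ge M(Y')\ge\beta M(X_j)-\Phi_{w_j}.\tag{7}$$
Also $|X_{j+1}|\le3K|X_j|\beta^{J-j}\log^2n$. All sizes are therefore at most
$$(3K\log^2n)^J\beta^{J(J+1)/2}\le n^{(1-\delta)^2+o(1)}\le n^{1-\delta},$$
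and the construction reaches $j=J$.

At that width, Lemma 7 applied to all edges gives $M(X_J)\le\Phi_{w_J}/(\beta-1)$. Since $M(X_0)=|\omega_0|$ and $\beta\ge5/3$, iterating (7) yields
$$|\omega_0|\le2\sum_{j=0}^J\beta^{-j}\Phi_{w_j}.\tag{8}$$

**Duality.** Suppose $\sum_i\omega_i=0$. Put
$$F_k(t)=\sum_i\omega_i\mathbf 1\{P_{ik}<t\},\qquad W(\omega)=\sum_k\int|F_k|.$$
The weight of a cell is the difference of $F_k$ at its endpoints. So the integral of $\Phi_{w_j}$ over $\xi\in[0,1]$ is at most $2W(\omega)/w_j$. Integrating (8) over the good shifts gives, for all such $\omega$,
$$W(\omega)\ge2\lambda|\omega_0|,\qquad\text{where }\lambda=\frac{\kappa\beta^J}{32(J+1)n}.\tag{9}$$

Let $\mathcal C$ be the set of vectors $(\sum_ku_k(P_{ik}))_{i=0}^n$ with each $u_k$ $1$-Lipschitz. It is a linear image of a polyhedron, hence closed and convex. Its support function is infinite unless $\sum_i\omega_i=0$. In that case it equals $W(\omega)$, because $\sum_i\omega_iu_k(P_{ik})=-\int u_k'F_k$.

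By (9) and the separation theorem, $(2\lambda,0,\dots,0)\in\mathcal C$. Halving, we obtain $\frac12$-Lipschitz functions with
$$\sum_ku_k(P_{0k})=\lambda,\qquad\sum_ku_k(P_{ik})=0\quad(1\le i\le n).$$

**Maximum error.** The matrix $Q_{ik}=P_{ik}+u_k(P_{ik})$ is $0$-consistent. Suppose a rescaling $aQ+b$ has maximum inner error $E\le\lambda$. Two inner entries of one column at constant distance force $a\ge1/2$.

W.h.p. each column $k$ has an inner entry within $\ell=\log n/n$ of $P_{0k}$. Summing the signed errors at these $K$ entries gives
$$KE\ge a(\lambda-\tfrac32K\ell)-K\ell\ge\lambda/4.$$
Thus every rescaling has error at least $\lambda/(4K)$. For small $\delta$, this exceeds $\Lambda_n^{1-\epsilon}/n$.

**Average error.** Call a datapoint *free* if its first entry is inner and its first two entries are each more than $3c_1/n$ from all others in their columns. For a small constant $c_1$, the expected number of free points is of order $n$. Changing one datapoint changes this number by $O(1)$, so by McDiarmid's inequality it is of order $n$ w.h.p.

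Move the free points by $\pm(c_1/n)(1,-1,0,\dots,0)$, alternating signs in the order of the first column. The result is $0$-consistent. After a rescaling, the first entry of a free point has signed error
$$(a-1)P_{i1}+b_1\pm ac_1/n.$$
The affine part changes sign at most once, so it does not oppose the last term at nearly half of the free points. If $a\ge1/2$, the average error is therefore at least $c/n$. If $a<1/2$, the affine part alone makes the average inner error of constant order. ∎

### A.4 Proof of Theorem 3

Apply Theorem 1 with $d=4D$ and every $I_k$ equal to $I=[1/(4K),3/4]$. Rescaling $Q$ does not change $\hat P$, so we may assume that all entries with values in $I$ have error at most $E=\Lambda_n^{1+\epsilon/3}/n$. We enlarge $I$ twice, keeping the error $O(E)$.

Call a datapoint a *$k$-witness* if its coordinates other than $k$ lie in $I$. By the row sum, its $k$th entry also has error $O(E)$. Suppose every open subinterval of length $\ell$ of an interval $I'$ contains the $k$th coordinate of a $k$-witness. Take an entry of column $k$ in $I'$, at least $(d+1)\ell$ from both ends. On each side it has a witness within distance $(d+1)\ell$ and more than $d$ ranks away. By consistency, its error is $O(E+(d+1)\ell)$.

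Put $t_0=\log^4n/n$ and $t_1=\log^{-5}n$.

1. Take $I'=[0,1/2]$ and $\ell=\log^2n/n$. For $t\in I'$, the value $(1-t)/r$ is bounded away from the ends of $I$. So each subinterval expects at least $c\log^2n$ witnesses. This enlarges $I$ to $[t_0,3/4]$.
2. Take $I'=[1/2,1-t_1/2]$ and $\ell=\log^{5K}n/n$. Each subinterval now expects at least $cn\ell t_1^{K-2}=c\log^{10}n$ witnesses. This enlarges $I$ to $[t_0,1-t_1]$.

In both steps the witnesses exist w.h.p., by a union bound over a grid of mesh $\ell/3$, and $(d+1)\ell\le E$.

A datapoint with two coordinates outside the final $I$ has one coordinate below $t_0$ and another below $t_1$, as $K\ge3$. Such a point exists with probability $O(nt_0t_1)=o(1)$. The row sums then give error $O(E)$ for every entry. W.h.p. each column minimum of $P$ is at most $t_0$. Hence $m_k=O(E)$ and $\max|\hat P_{ik}-P_{ik}|=O(E)$.

Each estimated score, and so each order statistic of the estimated scores, is within $O(E)$ of its true value. Therefore $|s_i-\tau|=O(E)$ on $S\triangle S^\star$. The $s_i$ are iid with bounded density, and $nE\gg\log n$. By a Chernoff bound, w.h.p. every interval of length $O(E)$ contains $O(nE)$ scores. Thus $|S\triangle S^\star|=O(nE)$, and (1) gives $\operatorname{Reg}(S)=O(E^2)$. ∎

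### A.5 Proof of Proposition 4

Let $h=n^{-1/3}$ and $t=\sqrt\alpha$. Choose a $\frac12$-Lipschitz function $\psi:[0,1]\to[0,h]$ that equals $h$ within distance $3h$ of $\{t,1-t\}$ and vanishes beyond distance $5h$.

Let the $x_i$ be uniform on $[0,1]$, and consider the two models $P_{i1}=x_i\pm\psi(x_i)$. Both have densities in $[2/3,2]$, and in both the rankings are determined by the order of the $x_i$. We may reveal the $x_i$ to the rule. The two laws of $(x_i,\hat y_i)_{i\le n}$ have Kullback–Leibler divergence $\mathrm{KL}=O(n\int\psi^2)=O(1)$.

For $|y-t|\le h$, summing over the two labels gives
$$\Pr\nolimits_\pm[s_i\le y]=\tfrac12(y\mp h)^2+\tfrac12(y\pm h)^2+O(h^2)=y^2+O(h^2).$$
Since $h\gg n^{-1/2}$, w.h.p. $|\tau-t|\le h/4$ in both models.

The set $G=\{i:\hat y_i=1,\ |x_i-t|\le h/4\}$ has at least $cnh$ elements w.h.p. Its scores are at least $\tau+h/2$ in the plus model and at most $\tau-h/2$ in the minus model.

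Let $\mathcal A$ be the event that the rule rejects at least half of $G$. By (1), outside events of probability $o(1)$, the regret is at least $ch^2$ on $\mathcal A$ in the plus model and on $\mathcal A^c$ in the minus model. The Bretagnolle–Huber inequality gives
$$\Pr\nolimits_+[\mathcal A]+\Pr\nolimits_-[\mathcal A^c]\ge\tfrac12e^{-\mathrm{KL}}\ge c.$$
So in one of the two models, the regret is at least $cn^{-2/3}$ with probability at least $c$. ∎
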